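# TRUNCATED LINE SEARCHES IN CONSTRAINED STOCHASTIC APPROXIMATION: OBLIQUE REFLECTION AND ELLIPTICAL SYMMETRY

Claude

*Autonomous unpublished manuscript*

In a stochastic method of feasible directions, a step that would leave the constraint set is cut off where it meets the boundary. We ask whether the minimum is still found when each line search is a single Kiefer–Wolfowitz step. Let the directions be i.i.d., bounded and symmetric, and span $R^r$, $r\ge2$. Let the observation errors be i.i.d. and nonatomic with finite variance, and let the gains satisfy the usual conditions and a mild regularity condition. The method converges to the minimizer w.p. 1, for every such error law and every smooth convex function with a unique minimizer on a convex body, if and only if the law of the directions is elliptically symmetric. For coordinate, random sign and cube directions, and any such error law that is bounded or normal, there is a convex quadratic problem on which it converges w.p. 1 to a wrong point. The cause is an oblique reflection, which we compute for smooth boundaries from the ladder heights of a random walk.

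*Key words and phrases.* Constrained stochastic approximation, feasible directions, oblique reflection, ladder heights, elliptical distributions.

## 1. Introduction

A function $f$ is to be minimized over a compact set $C\subset R^r$, $r\ge2$. An observation at $x$ is $Y(x)=f(x)+\text{error}$. The errors are i.i.d. and nonatomic, with mean zero and finite variance.

In the method of Kushner (1974), one chooses a direction $h_n$ at the current point $X_n$, obtains a step length $Z_n$ from a one-dimensional Kiefer–Wolfowitz search, and sets
$$X_{n+1}=X_n+\min(Z_n^+,\lambda_n)\,h_n,\qquad \lambda_n=\inf\{\lambda\ge0: X_n+\lambda h_n\notin C\}.\tag{1}$$
No projection is needed. Kushner points out that the $h_n$ may be drawn independently from the surface of a cube. His condition (18), however, requires the gains within each search to add up to at least a fixed constant. The number of observations spent on one direction therefore tends to infinity.

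Without constraints, one difference per direction is enough (Kushner and Clark (1978), Spall (1992)). Is it enough in (1)? Let the $h_n$ be i.i.d. and independent of the errors, and define the *one-step method* by (1) and
$$Z_n=-a_n\,[Y(\tilde X_n+c_nh_n)-Y(\tilde X_n)]/c_n .\tag{2}$$
Here $\tilde X_n$ is determined by the past, and $|\tilde X_n-X_n|$ is at most a constant times $c_n$. For the sets considered below and small $c_n$, it can be chosen so that both observations are taken in $C$. Kushner instead shortens and replicates the difference when $\lambda_n<c_n$. That makes the noise depend on the direction, and we use (2) in order to isolate the effect of the truncation in (1).

EXAMPLE 1. Write $e(\varphi)=(\cos\varphi,\sin\varphi)$. Let $C$ be the unit disc and $f(x)=-\langle x,e(\varphi)\rangle$, where $0<\varphi<\pi/8$. The minimizer is $e(\varphi)$. Let $h_n$ be a pair of independent random signs, let the errors be centered standard exponential variables, and take $a_n=1/n$, $c_n=n^{-1/6}$. Then, from every starting point,
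$$X_n\to e(2\varphi)\quad\text{w.p. 1.}$$

Call $h$ *elliptically symmetric* if some nonsingular linear image of $h$ has a rotation invariant law. Our main result, Theorem 4, says that among bounded symmetric laws that span $R^r$, these are exactly the ones for which the one-step method solves convex problems whatever the error law. Kushner's cube is not among them, so some requirement on the length of the searches is essential. For that law and normal errors, and under the gain conditions below, searches of $N_n$ steps succeed if $N_nc_n^2\to\infty$ and can fail if $N_nc_n^2\to0$.

With projection onto a convex $C$, the limit equation involves the directions only through their covariance; see Kushner and Clark (1978), Sadegh (1997) and Kushner and Yin (2003). Jia, Wei and Spall (2023) avoid projections by stepping along the gradients of violated constraints. Greenstein and Hallak (2026) prove convergence of randomized feasible direction methods on general convex sets, but with exact line searches. The effect of repair rules on evolution strategies is studied by Arnold (2011). It is also known that a small-scale boundary rule can produce an oblique reflection in the limit; see Costantini (1991) and Fayolle, Malyshev and Menshikov (1995). We know of no earlier determination of the limit of (1)–(2), or of the laws for which that limit is correct.

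Section 2 gives the positive results. Section 3 derives the limit equation, and Section 4 analyzes its reflection term and proves the main theorem and Example 1.

## 2. Two cases in which the minimum is found

We study (1) with
$$Z_n=s_n\eta_n-a_n\big(\langle\nabla f(X_n),h_n\rangle+b_n\big).\tag{3}$$
In the one-step method, $s_n=a_n/c_n$, $\eta_n$ is the difference of two errors, and $b_n=O(c_n)$.

Let $\mathscr B_n$ be the σ-algebra of the past before $h_n$ is drawn. Let $P_n$ and $E_n$ denote regular conditional probability and expectation given $\mathscr B_n$. The letters $k,K$ denote positive constants whose values may change, and $B(x,t)$ is a closed ball. Assume throughout:

(A1) $f$ is twice continuously differentiable on $R^r$, $C$ is compact, and the initial point is in $C$.

(A2) $(h_n,\eta_n)$ is independent of $\mathscr B_n$ and is distributed as $(h,\eta)$, where $h$ and $\eta$ are independent and each is symmetric about zero. The vector $h$ is bounded and nonzero, and $\Sigma=Ehh^{\mathsf T}$ is nonsingular. The variable $\eta$ is nonatomic with finite variance.

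(A3) $a_n,s_n$ are positive numbers with $\sum a_n=\infty$ and $\sum(a_n^2+s_n^2)<\infty$. Also $|b_n|\le K$, and $E_n|b_n|\le\beta_n$ for numbers $\beta_n\to0$.

In proofs we rescale so that $|h|\le1$. Call the searches *long* if $a_n/s_n\to\infty$ and *short* if $a_n/s_n\to0$. One-step searches with $c_n\to0$ are short.

Put $O_n=-(Z_n-\lambda_n)^+h_n$, and call step $n$ *truncated* if $O_n\ne0$. Then
$$X_{n+1}=X_n+Z_n^+h_n+O_n,\tag{4}$$
$$E_nZ_n^+h_n=-\tfrac12a_n\Sigma\nabla f(X_n)+o(a_n),\qquad E_nZ_n^2\le K(a_n^2+s_n^2).\tag{5}$$
To get the first relation in (5), drop $b_n$ at a cost of at most $a_n\beta_n$, and use the symmetry $(h,\eta)\to(-h,-\eta)$. The second relation shows that $Z_n\to0$ w.p. 1.

In this section we also assume:

(A4) $C$ is convex with nonempty interior, and $f$ is convex with a unique minimizer $\theta$ on $C$.

LEMMA 1. *Let $C$ be convex and $B(y,\delta)\subset C$. Let $\omega$ be uniform on the unit sphere, and let $V_t(x)$ be the fraction of the volume of $B(x,t)$ that lies in $C$. There is a $k>0$ such that, for each $x\in C$ and almost all $t\in(0,\delta)$,*
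$$E\big[\langle\omega,y-x\rangle I_C(x+t\omega)\big]\ge k\,(1-V_t(x)).$$

PROOF. By the divergence theorem,
$$\nabla V_t(x)=(r/t)\,E[\omega I_C(x+t\omega)]$$
whenever the sphere of radius $t$ about $x$ meets $\partial C$ in a null set. This holds for almost all $t$.

By the Brunn–Minkowski inequality, $V_t^{1/r}$ is concave on $C$, a fact familiar from the ball walk (Kannan, Lovász and Simonovits (1997)). At $y'=x+(t/\delta)(y-x)$ we have $V_t(y')=1$. Writing $V=V_t(x)$, we get
$$\langle\nabla V_t(x),y'-x\rangle\ge rV^{1-1/r}(1-V^{1/r})\ge V(1-V).$$
Finally, shrinking $B(y,\delta)$ towards $x$ by the factor $t/\operatorname{diam}C$ shows that $V\ge(\delta/\operatorname{diam}C)^r$. □

THEOREM 1. *Assume* (A1)–(A4). *Then $X_n\to\theta$ w.p. 1 in each of the following cases.*

(a) *The searches are long, and $h$ falls in each nonempty open cone with positive probability.*

(b) *The searches are short, and $h$ is elliptically symmetric.*

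PROOF. We use a standard criterion. Suppose that $F$ is Lipschitz on $C$ and that, for large $n$,
$$E_nF(X_{n+1})-F(X_n)\le-ka_n+K(a_n^2+s_n^2)\quad\text{on }\{F(X_n)\ge\varepsilon\}.\tag{6}$$
The series $\sum[F(X_{n+1})-E_nF(X_{n+1})]$ converges w.p. 1 by (5). Hence $F(X_n)<\varepsilon$ infinitely often. Summing from the most recent such time, and using $Z_n\to0$, gives $\limsup F(X_n)\le\varepsilon$ w.p. 1.

(a) Take $F=f-f(\theta)$, and put $d_n=\langle\nabla f(X_n),h_n\rangle$. Since $E_n|Z_n+a_nd_n|=o(a_n)$, the left side of (6) is at most
$$E_n\big[d_n\min((-a_nd_n)^+,\lambda_n)\big]+o(a_n).$$
The integrand is never positive. Fix a ball in $C$ on which $F\le\varepsilon/2$, and let $F(X_n)\ge\varepsilon$. If the ray from $X_n$ along $h_n$ meets the ball, then $\lambda_n\ge k$ and, by convexity, $d_n\le-k|h_n|$. For large $n$ the integrand is then at most $-ka_n|h_n|^2$. These rays contain a circular cone of fixed aperture. By compactness of the sphere, the expectation of $|h|^2$ over such cones is bounded away from zero. Thus (6) holds for every $\varepsilon>0$.

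(b) The recursion (1), (3) commutes with linear changes of variable. We may therefore suppose that $h=|h|\omega$, with $\omega$ uniform on the sphere and independent of $|h|$. Put $\zeta=\eta|h|$. We claim that, for each interior point $y$ of $C$,
$$\langle E_nO_n,y-X_n\rangle\ge-o(a_n)-Ks_n^2.\tag{7}$$

Let $x=X_n$, let $d$ be its distance from $\partial C$, and let $B(y,\delta)\subset C$. Replacing $Z_n$ by $s_n\eta_n$ changes the left side of (7) by at most
$$Ka_n\,P\{\zeta>(d-Ka_n)/s_n\}.\tag{8}$$
Also
$$(s_n\eta-\lambda_n)^+h=\omega\int_0^\infty I\{t<s_n\zeta,\ x+t\omega\notin C\}\,dt .$$
Since $E\omega=0$, the left side of (7) after the replacement equals
$$\int_0^\infty P\{s_n\zeta>t\}\,E\big[\langle\omega,y-x\rangle I_C(x+t\omega)\big]dt .$$
By Lemma 1 and the finite variance of $\zeta$, this is at least
$$k\int_0^\delta P\{s_n\zeta>t\}(1-V_t(x))\,dt-Ks_n^2.\tag{9}$$

Given $\varepsilon'>0$, choose $0<L<L_1<L_2$ with $P\{\zeta>L\}<\varepsilon'$ and $P\{\zeta>L_2\}>0$. This is possible because $\zeta$ is nonatomic. If $d\ge Ls_n$, then (8) is at most $K\varepsilon'a_n$ for large $n$. If $d<Ls_n$, a supporting hyperplane cuts a fixed fraction from $B(x,t)$ for $L_1s_n\le t\le L_2s_n$. The integral in (9) is then at least a constant times $s_n$, and it dominates (8) for large $n$. This proves (7).

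Now $\Sigma$ is a multiple of the identity. By (4), (5), (7) and convexity,
$$E_n|X_{n+1}-y|^2-|X_n-y|^2\le-ka_n[f(X_n)-f(y)]+o(a_n)+Ks_n^2 .$$
Choose an interior point $y$ with $|y-\theta|<\varepsilon$ and $f(y)<\inf\{f(x):x\in C,\ |x-\theta|\ge\varepsilon\}$. The criterion gives $\limsup|X_n-y|\le2\varepsilon$. Let $\varepsilon\to0$. □

## 3. The limit equation for short searches

Convexity is not assumed in this section. We use the following conditions.

(A5) $C=\{x:q(x)\le0\}$, where $q$ is continuously differentiable and $\nabla q\neq0$ wherever $q=0$.

(A6) $a_n/s_n\to0$, $s_n$ is non-increasing, and $s_{n+1}/s_n\to1$.

(A7) For some $K_0$, $E(\eta-u)^+\le K_0P\{\eta>u\}$ for all $u\ge0$.

Condition (A7) holds if $\eta$ is bounded, or normal, or a scale mixture of Laplace variables with bounded scales.

Let $\nu(x)$ be the inward unit normal at $x\in\partial C$. Call $x$ *regular* if $P\{\langle h,\nu(x)\rangle=0\}=0$, or if $\partial C$ coincides with a hyperplane near $x$.

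For a unit vector $\nu$, take independent copies $(\hat h_j,\hat\eta_j)$ of $(h,\eta)$, and define
$$S_j=\sum_{i=1}^j\hat\eta_i^+\langle\hat h_i,\nu\rangle,\qquad T=\min\{j:S_j<0\},\qquad R(\nu)=E\Big[|S_T|\,\frac{\hat h_T}{\langle\hat h_T,\nu\rangle}\Big].\tag{10}$$
The walk $S_j$ is symmetric, so $T<\infty$ w.p. 1. The vector $R(\nu)$ is the mean correction made at the first truncation of a pure noise walk started on the boundary of a half-space.

For the algorithm itself, let $\tau_n$ be the first truncated step with index at least $n$. Put $R_n=s_n^{-1}E_nO_{\tau_n}$, where $O_\infty=0$.

LEMMA 2. *Assume* (A1)–(A3) *and* (A5)–(A7). *Then $|R_n|\le K_0+1$ for large $n$. Along any subsequence with $X_n\in\partial C$ and $X_n\to x$,*
$$\liminf\langle R_n,\nu(x)\rangle\ge k_0\equiv\min_{|\nu|=1}E\eta^+\langle h,\nu\rangle^->0,$$
*and $R_n\to R(\nu(x))$ if $x$ is regular.*

PROOF. Since $|Z_j-s_j\eta_j|\le Ka_j$,
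$$(Z_j-\lambda_j)^+\le2Ka_jI\{Z_j>\lambda_j\}+(s_j\eta_j-\lambda_j-Ka_j)^+ .$$
By (A7), $E_j|O_j|\le(K_0+1)s_jP_j\{O_j\ne0\}$ for large $j$. Multiply by $I\{\tau_n\ge j\}$ and sum over $j\ge n+m$ to get
$$E_n\big[|O_{\tau_n}|;\ \tau_n\ge n+m\big]\le(K_0+1)s_nP_n\{\tau_n\ge n+m\}.\tag{11}$$
The case $m=0$ is the first assertion.

Let $\nu=\nu(x)$. Fix a realization of $(\hat h_j,\hat\eta_j)_{j\ge1}$ for which $T<\infty$, no $\hat\eta_j$ vanishes, and $S_j\ne0$ whenever $S_j\ne S_{j-1}$. Almost all realizations qualify. Use it as the input at steps $n,n+1,\dots$. The statements in the next two paragraphs hold for large $n$ in the subsequence, uniformly in the values of the $b$'s.

Steps with $\hat\eta_j<0$ make no move, and steps with $\langle\hat h_j,\nu\rangle>0$ are not truncated. Moreover,
$$q(X_n+s_nz)/s_n\to-|\nabla q(x)|\langle z,\nu\rangle$$
uniformly for bounded $z$. So one of the first $T$ steps is truncated, and
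$$\liminf\langle O_{\tau_n},\nu\rangle/s_n\ge\hat\eta_1^+\langle\hat h_1,\nu\rangle^- .$$

If $x$ is regular, tangential steps either have probability zero or are not truncated. The first truncated step is then the $T$th. At that step $\lambda_{\tau_n}/s_n\to S_{T-1}/|\langle\hat h_T,\nu\rangle|$, and so $O_{\tau_n}/s_n\to|S_T|\hat h_T/\langle\hat h_T,\nu\rangle$.

It remains to take expectations. On $\{\tau_n<n+m\}$, the variables $O_{\tau_n}/s_n$ are bounded in conditional mean square. The remaining part is controlled by (11), since $\limsup P_n\{\tau_n\ge n+m\}\le P\{T>m\}$. Let $m\to\infty$. □

Put $t_n=\sum_{j<n}a_j$, and let $X(\cdot)$ be the piecewise linear function with $X(t_n)=X_n$. The next proof uses the differential equation method of Kushner and Clark (1978), with the stretching of time described in Kushner and Dupuis (2001).

THEOREM 2. *Assume* (A1)–(A3) *and* (A5)–(A7). *W.p. 1, every sequence $n\to\infty$ has a subsequence along which $X(t_n+\cdot)$ converges, uniformly on bounded intervals, to a Lipschitz function $x:(-\infty,\infty)\to C$. For almost all $t$,*
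$$\dot x=-\tfrac12\Sigma\nabla f(x)+p,\tag{12}$$
*where*

(i) *$p=0$ if $x(t)$ is an interior point;*

(ii) *$\langle\dot x,\nu(x)\rangle=0$ and $|p|\le K_1\langle p,\nu(x)\rangle$ if $x(t)\in\partial C$, with $K_1=(K_0+1)/k_0$;*

(iii) *$p$ is a nonnegative multiple of $R(\nu(x))$ if $x(t)$ is a regular boundary point.*

PROOF. Let $I_n=1$ if step $n-1$ was truncated, and $I_n=0$ otherwise. If $I_n=1$, then $X_n\in\partial C$. Taken along the successive stopping times at which $I_n=1$, the variables $O_{\tau_n}-s_nR_n$ are martingale differences. Their variances add up to at most $\sum EZ_j^2<\infty$, so their sum converges w.p. 1. So does $\sum(Z_j^+h_j-E_jZ_j^+h_j)$.

The sums of $O_j$ and of $I_jO_{\tau_j}$ over $n\le j<m$ differ by at most two terms, and these tend to zero. Hence, w.p. 1 and uniformly in $m>n$,
$$X_m-X_n=\sum_{j=n}^{m-1}\big[-\tfrac12a_j\Sigma\nabla f(X_j)+o(a_j)+I_js_jR_j\big]+o(1).\tag{13}$$

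Fix such a sample point. Let $\Gamma(x)$ be the convex hull of the limits of $R_n$ along subsequences with $I_n=1$ and $X_n\to x$. This set is compact, and it is empty at interior points. Put
$$l_n=\sum_{j<n}I_js_j,\qquad \rho_n=\sum_{j<n}I_js_jR_j,\qquad u_n=t_n+l_n .$$
Interpolate $X_n,t_n,l_n,\rho_n$ linearly as functions of $u$. The last three are Lipschitz. Shift the origin of $u$ to $u_n$, and subtract their values there. By (13) and the Arzelà–Ascoli theorem, all four functions converge along a subsequence to Lipschitz functions. With primes denoting $d/du$, the limits satisfy
$$x'=-\tfrac12\Sigma\nabla f(x)\,t'+\rho',\qquad t'+l'=1 .$$

Given $x$ and $\varepsilon>0$, every $R_n$ with $I_n=1$, $n$ large and $X_n$ near $x$ lies within $\varepsilon$ of $\Gamma(x)$. There are no such $n$ if $\Gamma(x)$ is empty. Hence, for almost all $u$, either $\rho'\in l'\,\Gamma(x(u))$, or $l'=0$ and $\rho'=0$.

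If $x(u)\in\partial C$, then $q(x(\cdot))$ has a maximum at $u$. So $\langle x',\nu(x)\rangle=0$ wherever $x'$ exists, and Lemma 2 gives
$$k_0l'\le\langle\rho',\nu(x)\rangle\le Kt'.$$
Thus $t'$ is bounded away from zero almost everywhere. The inverse time changes therefore converge too, and we may use $t$ as the parameter. This gives (12), with $p=\rho'/t'$ either zero or a positive multiple of an element of $\Gamma(x(t))$. Lemma 2 now gives (i)–(iii). □

Call a unit vector $\nu$ *skew* if $R(\nu)$ is not a multiple of $\Sigma\nu$.

COROLLARY 1. *Assume* (A1)–(A3), (A6) *and* (A7).

(a) *Assume* (A5) *as well. Let $\theta$ be a local minimizer and a regular boundary point, with $\nabla f(\theta)\ne0$ and $\nu(\theta)$ skew. Then $P\{X_n\to\theta\}=0$.*

(b) *If some $\nu$ is skew, there are a convex $C$ satisfying* (A5) *and a strictly convex quadratic $f$ for which $X_n$ converges w.p. 1 to a point other than the minimizer. The problem and the limit depend only on the laws of $h$ and $\eta$.*

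PROOF. (a) The gradient $\nabla f(\theta)$ is a positive multiple of $\nu(\theta)$. So the constant path $\theta$ cannot satisfy (12) and (iii).

(b) Let $C$ consist of the points within distance 2 of the disc $\{2\nu+y:y\perp\nu,\ |y|\le2\}$. Inside the unit ball, $C$ coincides with the half-space $\langle x,\nu\rangle\ge0$. Put
$$z=-\varepsilon R(\nu),\qquad f(x)=\langle x-z,\Sigma^{-1}(x-z)\rangle,$$
where $\varepsilon>0$ is so small that $(K_1+1)|z|<1$. The origin is not the minimizer, since $\nabla f(0)=2\varepsilon\Sigma^{-1}R(\nu)$ is not a multiple of $\nu$.

A limit path is bounded and satisfies $\dot x=z-x+p$. Hence
$$x(t)=\int_{-\infty}^te^{u-t}\,(z+p(u))\,du.\tag{14}$$
On the boundary, $\langle p,\nu(x)\rangle=\langle x-z,\nu(x)\rangle\le|z|$, because $C$ is convex and contains $0$. So $|p|\le K_1|z|$, and (14) gives $|x(t)|<1$ for all $t$.

The path therefore meets only the flat part of $\partial C$, where (ii) and (iii) give $p=\varepsilon R(\nu)$. By (14), $x(t)$ is a nonpositive multiple of $R(\nu)$. Since $x(t)\in C$ and $\langle R(\nu),\nu\rangle>0$, we get $x\equiv0$. Thus $X_n\to0$ w.p. 1. □

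## 4. The direction of reflection

Fix $\nu$. Put $A=|\langle h,\nu\rangle|$ and $H=h/\langle h,\nu\rangle$, and let $E'$ denote expectation conditional on $A>0$.

Delete the zero increments of the walk in (10), which does not change $R(\nu)$. The remaining walk, again called $S_j$, has symmetric nonatomic increments $\pm|\eta|A$. Define
$$U(dy)=\sum_{j\ge0}P\{S_j\in dy,\ T>j\},\qquad W(t)=\int_0^tU[0,y]\,dy,\qquad w(t)=EW(|\eta|t).$$
Since $W(t)=\int(t-y)^+U(dy)$, conditioning on the position before the last step gives
$$R(\nu)=\tfrac12E'[H\,w(A)].\tag{15}$$
For comparison, $\Sigma\nu$ is a positive multiple of $E'[HA^2]$.

We use three classical facts about symmetric nonatomic walks of finite variance (Feller (1971), Chapters XII and XVIII). First, $U$ is the renewal measure of the ascending ladder heights. So $U[0,y]$ is finite and subadditive, which implies $w(A)\le KA$ and the finiteness of (15). The other two facts are the identities of Spitzer and Baxter,
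$$\int e^{-\lambda y}U(dy)=\exp\sum_{j\ge1}\frac1{2j}Ee^{-\lambda|S_j|}\quad(\lambda>0),\qquad E|S_T|=(ES_1^2/2)^{1/2}.\tag{16}$$

Let $\mathscr L$ be the class of scale mixtures of the Laplace density $\frac12e^{-|y|}$ whose mixing law has compact support in $(0,\infty)$.

THEOREM 3. *Let $h$ be as in* (A2). *For each unit vector $\nu$, the following are equivalent.*

(a) *There is no law of $\eta$ in $\mathscr L$ for which $\nu$ is skew.*

(b) *$E[h\mid\langle h,\nu\rangle]$ is w.p. 1 a multiple of $\Sigma\nu$.*

*These conditions hold for all $\nu$ if and only if $h$ is elliptically symmetric.*

The difficulty is that $w$ depends nonlinearly on the laws of both $\eta$ and $A$. We approximate a stable walk, for which $w$ is a power, and differentiate with respect to the noise law.

PROOF. By (15), (b) implies (a). Assume (a). Fix $\mu\perp\Sigma\nu$, and put
$$B=\langle H,\mu\rangle,\qquad g(z)=E'[BA^z]/E'[A^z]\quad(z\ge1).$$
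The variable $BA$ is bounded, $g$ is continuous, and $g(2)=0$. We will show that
$$g(\alpha)=g(1+\alpha/2),\qquad 4/3<\alpha<2.\tag{17}$$

*Step 1. An explicit form of* (15). Let $\Pi$ be a finite measure with compact support in $(0,\infty)$ and mass $|\Pi|>0$. Let $\eta$ have mixing law $\Pi/|\Pi|$. Define
$$\chi(\xi)=E'\frac{\xi^2A^2}{1+\xi^2A^2},\qquad\psi(\xi)=\int\chi(\sigma\xi)\,\Pi(d\sigma),$$
$$v(x)=x\exp\Big\{-\frac1\pi\int_0^\infty\frac{\log\psi(u/x)}{1+u^2}\,du\Big\}.\tag{18}$$
Since $\psi$ is increasing on $(0,\infty)$, so is $v(x)/x$.

The characteristic function of $S_1$ is $1-\psi/|\Pi|$, which is nonnegative. Insert
$$e^{-\lambda|y|}=\frac2\pi\int_0^\infty\frac{\cos\lambda uy}{1+u^2}\,du$$
in (16) and sum the logarithmic series. This gives $x\int e^{-y/x}U(dy)=|\Pi|^{1/2}v(x)$. The left side is the expectation of $W$ at an exponential variable with mean $x$. Therefore
$$R(\nu)=\tfrac12|\Pi|^{-1/2}\int E'[H\,v(\sigma A)]\,\Pi(d\sigma).\tag{19}$$

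By (a), $\langle R(\nu),\mu\rangle=0$. Also $\langle R(\nu),\nu\rangle=E|S_T|$ is given by (16). Fix $\alpha\in(4/3,2)$ and put $\tilde B=B-g(\alpha)$, so that $E'[\tilde BA^\alpha]=0$. Then, for every $\Pi$,
$$\int E'[\tilde B\,v(\sigma A)]\,\Pi(d\sigma)=-2g(\alpha)\Big(E'A^2\int\sigma^2\,\Pi(d\sigma)\Big)^{1/2}.\tag{20}$$

*Step 2. Differentiation.* For $M\ge2$, let $\Pi_M(d\sigma)=\sigma^{-1-\alpha}d\sigma$ on $[1/M,M]$. Let $\psi_M$ and $v_M$ be the corresponding functions, and put
$$D_M(x)=\frac1\pi\int_0^\infty\frac{\chi(u/x)}{\psi_M(u/x)}\,\frac{du}{1+u^2}.$$
We have $k\min(\xi^2,1)\le\chi(\xi)\le\min(\xi^2,1)$. Integrating over $[y/2,y]$ or $[y,2y]$ gives
$$\psi_M(\xi)\ge ky^{-\alpha}\min(y^2\xi^2,1),\qquad 1/M\le y\le M.\tag{21}$$
Here and below the constants do not depend on $M$.

Taking $y=1$ shows that $\chi/\psi_M\le K$, so $D_M\le K$. Taking $y=x$ shows that $v_M(x)\le Kx^{1+\alpha/2}$ on $[1/M,M]$. For $1\le x\le M$, the choice $y=\max\{1,\,x/\max(1,u)\}$ gives
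$$\chi(u/x)/\psi_M(u/x)\le K\,[\max(1,u)/x]^{2-\alpha},$$
and so $D_M(x)\le Kx^{\alpha-2}$. It follows that
$$(v_MD_M)(\sigma A)\le KA\min(\sigma^{1+\alpha/2},\sigma^{3\alpha/2-1}),\qquad1/M\le\sigma\le M.\tag{22}$$
Indeed, for $\sigma\le1$ use $v_M(\sigma A)\le Av_M(\sigma)$. For $\sigma A\le1\le\sigma$ use $v_M(\sigma A)\le\sigma Av_M(1)$. For $\sigma A\ge1$ the product is at most $K(\sigma A)^{3\alpha/2-1}$. In the last two cases, note that $3\alpha/2-1>1$ and $A\le1$.

Apply (20) to $\Pi_M$ plus a mass $\varepsilon$ at $\sigma=1$, and take the right derivative at $\varepsilon=0$. The difference quotients of $v$ lie between $-v_MD_M$ and $0$, and they converge to $-v_MD_M$. By dominated convergence,
$$E'[\tilde Bv_M(A)]-\int E'[\tilde B\,(v_MD_M)(\sigma A)]\,\Pi_M(d\sigma)=-g(\alpha)\Big(\frac{E'A^2}{\int\sigma^2\,\Pi_M(d\sigma)}\Big)^{1/2}.\tag{23}$$

*Step 3. The limit $M\to\infty$.* The right side of (23) tends to zero. We have $\psi_M(\xi)\uparrow\kappa\xi^\alpha$ for some $\kappa\in(0,\infty)$. Hence $v_M(x)\downarrow v_\infty(x)=\kappa^{-1/2}x^{1+\alpha/2}$, and $D_M$ decreases to a limit $D_\infty$.

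Since $3\alpha/2-1<\alpha<1+\alpha/2$, the bound (22) is integrable against $\sigma^{-1-\alpha}d\sigma$ on $(0,\infty)$. By dominated convergence and the substitution $x=\sigma A$, the integral on the left of (23) tends to
$$E'[\tilde BA^\alpha]\int_0^\infty v_\infty(x)D_\infty(x)\,x^{-1-\alpha}dx=0 .$$
Thus $E'[\tilde BA^{1+\alpha/2}]=0$, which is (17).

*Step 4. Conclusion.* The iterates of $\alpha\mapsto1+\alpha/2$ increase to 2, so $g=g(2)=0$ on $(4/3,2)$. The finite signed measure $E'[BA;\,A\in dt]$ on $(0,1]$ thus has a Mellin transform that vanishes on an interval. Hence the measure is zero.

Consequently $E[\langle h,\mu\rangle F(\langle h,\nu\rangle)]=0$ for every bounded odd measurable $F$. For even $F$ the same holds by symmetry. Since $\mu\perp\Sigma\nu$ was arbitrary, (b) follows.

The last assertion is the characterization of Eaton (1986). In brief, (b) for all $\nu$ says that the gradient of $Ee^{i\langle\xi,h\rangle}$ is everywhere a multiple of $\Sigma\xi$. Equivalently, this characteristic function is constant on the ellipsoids $\langle\xi,\Sigma\xi\rangle=\text{const}$. □

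For the usual non-elliptical directions, no special choice of noise is needed.

LEMMA 3. *Let $h$ be uniform on the $2r$ signed coordinate vectors, on $\{-1,1\}^r$, or on the surface of $[-1,1]^r$. Let $0<\varepsilon<1$. Then the unit vector along $(1,\varepsilon,0,\dots,0)$ is skew for every $\eta$ allowed by* (A2).

PROOF. By subadditivity,
$$2W(t)-tU[0,t]=\int_0^t\big(U[0,y]+U[0,t-y]-U[0,t]\big)\,dy\ge0 .$$
The inequality is strict at continuity points of $U$, since there the integrand tends to 1 as $y\downarrow0$. So $W(t)/t^2$, and hence $w(t)/t^2$, is strictly decreasing.

Lengths are immaterial here, so take $\nu=(1,\varepsilon,0,\dots,0)$ and $\mu=(-\varepsilon,1,0,\dots,0)$. In all three cases $\Sigma$ is a multiple of the identity. Thus the signed measure
$$m(dt)=E[\langle h,\mu\rangle\langle h,\nu\rangle;\ A\in dt]$$
has total mass zero. By (15), $\langle R(\nu),\mu\rangle$ is a positive multiple of $\int t^{-2}w(t)\,m(dt)$. It suffices to show that $m$ changes sign exactly once.

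For coordinate directions, $m$ consists of two opposite atoms, at $\varepsilon$ and $1$. For random signs it consists of two opposite atoms, at $1\pm\varepsilon$.

For the cube, the first two coordinates of $h$ have the form $\gamma\bar h$, where $\bar h$ is uniform on the perimeter of the square and $\gamma>0$ is independent of $\bar h$. Since $Ew(\gamma t)/t^2$ is also strictly decreasing, it suffices to consider the measure $m$ belonging to $\bar h$. Adding the contributions of the sides, its density is proportional to
$$-2\varepsilon t^2\ \text{ on }(0,1-\varepsilon),\qquad t\big[\varepsilon^{-2}(t-1)-\varepsilon t+\varepsilon^2\big]\ \text{ on }(1-\varepsilon,1+\varepsilon).$$
The bracket is increasing in $t$ and the total mass is zero, so there is exactly one change of sign. □

We can now answer the question of Section 1.

THEOREM 4. *Consider the one-step method* (1)–(2), *with $h$ as in* (A2) *and i.i.d. nonatomic errors of mean zero and finite variance. Suppose that $c_n\to0$ and $\sum a_n=\infty$, and that $s_n=a_n/c_n$ is non-increasing, with $\sum s_n^2<\infty$ and $s_{n+1}/s_n\to1$.*

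(a) *If $h$ is elliptically symmetric, then $X_n\to\theta$ w.p. 1 for every such error law and every problem satisfying* (A1) *and* (A4).

(b) *Otherwise there are an error law with a finite exponential moment, a convex body with continuously differentiable boundary, and a strictly convex quadratic $f$, such that from every starting point $X_n$ converges w.p. 1 to a point other than the minimizer.*

(c) *For the three laws of Lemma 3, such a body and quadratic exist for every error law whose differences satisfy* (A7). *This includes the bounded and the normal ones.*

PROOF. Part (a) is Theorem 1(b). Part (c) follows from Lemma 3 and Corollary 1(b).

For (b), Theorem 3 supplies a law in $\mathscr L$ for which some $\nu$ is skew. By Corollary 1(b), we need only represent this $\eta$ as a difference of two i.i.d. errors. Write $\eta=V^{1/2}G$, where $G$ is standard normal and $V$ is an independent mixture of exponential variables with bounded means. Every mixture of exponential laws is infinitely divisible (Goldie (1967)). So $V$ has the law of $V_1+V_2$, with $V_1,V_2$ i.i.d. and nonnegative.

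Give the errors the law of $V_1^{1/2}G$. Their difference has the law of $\eta$. They are nonatomic because $\eta$ is, and they have an exponential moment because $V_1$ is stochastically smaller than $V$. □

*Proof of the assertion in Example 1.* Rescale so that $|h|=1$. Here $\eta$ is standard Laplace, so $\Pi$ is the unit mass at 1.

Suppose first that $\nu$ is not diagonal. Write $\nu=\nu_1u_1+\nu_2u_2$ with $\nu_1,\nu_2>0$, where $u_1,u_2$ are orthogonal values of $h$. Then
$$\psi(\xi)=\frac{\xi^2(1+2\nu_1^2\nu_2^2\xi^2)}{2(1+\nu_1^2\xi^2)(1+\nu_2^2\xi^2)} .$$
Since $\int_0^\infty(1+u^2)^{-1}\log(1+b^2u^2)\,du=\pi\log(1+b)$ for $b\ge0$, formula (18) gives
$$v(x)=\frac{\sqrt2\,x(x+\nu_1)(x+\nu_2)}{x+\sqrt2\,\nu_1\nu_2}.$$
By (19), $R(\nu)=\frac14\sum_iu_i\,v(\nu_i)/\nu_i$. This is a positive multiple of $\nu+(u_1+u_2)/\sqrt2$. Thus $R(\nu)$ bisects the angle between $\nu$ and the nearest coordinate half-axis.

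At the four non-regular points we have $\nu=u_1$, and $\pm u_2$ are tangent. We claim that every element of the set $\Gamma(x)$ from the proof of Theorem 2 makes an angle of at most $\pi/8$ with $\nu$.

Along a subsequence, let $p_0,p_+,p_-$ be the limiting conditional probabilities that the next truncated step has direction $-\nu$, $u_2$, $-u_2$, respectively. They add up to 1. The lack of memory of the exponential law gives $E_jO_j=-s_jE_j[h_j;\,O_j\ne0]+O(a_j)$. Together with (11), this yields
$$\lim R_n=p_0\nu-(p_+-p_-)u_2 .$$

Count only the steps with $\eta_j>0$. As in the proof of Lemma 2, the first truncation can in the limit be tangential only during the initial run of tangential steps. This run has length $j$ with probability $2^{-j-1}$. By convexity, truncation along $u_2$ requires a positive partial sum in that direction. By Sparre Andersen's theorem (Feller (1971), Chapter XII), a symmetric nonatomic walk has no positive partial sum in $j$ steps with probability $\binom{2j}j4^{-j}$. Hence
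$$p_\pm\le1-\sum_{j\ge0}2^{-j-1}\binom{2j}{j}4^{-j}=1-2^{-1/2}.$$
This gives $|p_+-p_-|\le(\sqrt2-1)p_0=p_0\tan(\pi/8)$, as claimed.

Now consider a limit path, which satisfies $\dot x=\frac14e(\varphi)+p$. At almost all times when $p\ne0$, we have $x=e(\vartheta)$ with $|\vartheta-\varphi|<\pi/2$, by Theorem 2(ii). Moreover $p=-|p|e(\gamma)$, where $|\gamma-\vartheta|\le\pi/8$ always, and $\gamma=\vartheta/2$ if $|\vartheta|<\pi/4$.

Put $y=\langle x,e(\varphi+\pi/2)\rangle-\sin\varphi$, so that $\dot y=-|p|\sin(\gamma-\varphi)$. When $p\neq0$, both $y$ and $\sin(\gamma-\varphi)$ have the sign of $\vartheta-2\varphi$. Since $\varphi<\pi/8$, we also have $|\sin(\gamma-\varphi)|\ge k|y|$. Therefore
$$d|y|/dt\le-k|p|\,|y| .$$
The path is bounded, so $\int_{-\infty}^t|p|=\infty$ for every $t$. It follows that $y\equiv0$.

The path thus lies on the chord parallel to $e(\varphi)$ that ends at $e(2\varphi)$. Away from this endpoint, $p=0$. If the path were ever elsewhere on the chord, following it backwards in time would lead out of the disc. Hence $x\equiv e(2\varphi)$, and $X_n\to e(2\varphi)$ w.p. 1. □

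## 5. Extensions

Let the errors be normal. Let the $n$th search consist of a nonrandom number $N_n$ of Kiefer–Wolfowitz steps, each with gain $a_n/N_n$ and interval $c_n\to0$. As in Kushner's procedure, each difference is taken at the current search point clipped to $[0,\lambda_n]$; we form it as in (2). The final step length then has the form (3), with
$$s_n=\frac{a_n}{c_nN_n^{1/2}},\qquad |b_n|\le K,\qquad E_n|b_n|\le K(c_n+a_n+s_n).$$

Assume (A3), and draw the directions from the surface of the cube. If $N_nc_n^2\to\infty$, Theorem 1(a) gives convergence for every problem satisfying (A1) and (A4), even though the total gain of each search tends to zero. If $N_nc_n^2\to0$ and $s_n$ is as in (A6), Lemma 3 and Corollary 1(b) give a convex quadratic problem with a wrong limit. We have not treated the intermediate case, in which $N_nc_n^2$ has a finite positive limit.

## REFERENCES

[1] ARNOLD, D. V. (2011). Analysis of a repair mechanism for the (1, λ)-ES applied to a simple constrained problem. *Proc. GECCO 2011* 853–860.

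[2] COSTANTINI, C. (1991). Diffusion approximation for a class of transport processes with physical reflection boundary conditions. *Ann. Probab.* **19** 1071–1101.

[3] EATON, M. L. (1986). A characterization of spherical distributions. *J. Multivariate Anal.* **20** 272–276.

[4] FAYOLLE, G., MALYSHEV, V. A. and MENSHIKOV, M. V. (1995). *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge Univ. Press.

[5] FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

[6] GOLDIE, C. (1967). A class of infinitely divisible random variables. *Proc. Cambridge Philos. Soc.* **63** 1141–1143.

[7] GREENSTEIN, D. and HALLAK, N. (2026). Randomized and oracle-based feasible directions methods for nonsmooth nonconvex constrained optimization. arXiv:2611.07691.

[8] JIA, Z., WEI, Z. and SPALL, J. C. (2023). Switch updating in SPSA algorithm for stochastic optimization with inequality constraints. arXiv:2302.02536.

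[9] KANNAN, R., LOVÁSZ, L. and SIMONOVITS, M. (1997). Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures Algorithms* **11** 1–50.

[10] KUSHNER, H. J. (1974). Stochastic approximation algorithms for constrained optimization problems. *Ann. Statist.* **2** 713–723.

[11] KUSHNER, H. J. and CLARK, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, New York.

[12] KUSHNER, H. J. and DUPUIS, P. (2001). *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed. Springer, New York.

[13] KUSHNER, H. J. and YIN, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, New York.

[14] SADEGH, P. (1997). Constrained optimization via stochastic approximation with a simultaneous perturbation gradient approximation. *Automatica* **33** 889–892.

[15] SPALL, J. C. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automatic Control* **37** 332–341.
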